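# Semi-Random Hierarchical Clustering Is SSE-Hard Below Density 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the semi-random hierarchical stochastic block model (HSBM), a random graph is drawn from a hidden hierarchy and an adversary then deletes any edges it likes. Cohen-Addad, Kanade and Mallmann-Trenn showed how to find a tree whose Dasgupta cost is within a constant factor of the expected cost of the hidden tree, provided that the smallest edge probability is $p_{\min}=\Omega(\log n/n^{2/3})$. We ask how far this assumption can be weakened. Assuming the Small-Set Expansion (SSE) hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we show that at $p_{\min}=d/n$, for every small constant $d$, every polynomial-time algorithm loses a factor $\Omega(1/\sqrt d)$. Hence the assumption cannot be weakened to any bound that is $o(1/n)$. The hard models use five edge probabilities and are *top-heavy*, meaning that small clusters carry a polynomially small share of the cost. We also show that the threshold is tight for such models. On top-heavy HSBMs with a bounded number of edge probabilities, a constant factor is achievable whenever $p_{\min}=\Omega(1/n)$. On top-heavy HSBMs with any number of edge probabilities, $p_{\min}=\Omega(\log\log n/n)$ suffices.

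## 1 Introduction

A hierarchical clustering organises a dataset as a rooted tree, in which each subtree is a cluster. Dasgupta [1] made the search for a good tree into an optimization problem by assigning a cost to every tree on a similarity graph. Recursive sparsest cut approximates this cost within $O(\sqrt{\log n})$ [2, 3], and no constant factor is possible under the SSE hypothesis [2, 4].

This led Cohen-Addad, Kanade and Mallmann-Trenn [5] to study inputs generated from a hidden hierarchy. Their most robust result is a constant-factor approximation that survives arbitrary edge deletions, as long as the graph was dense enough to begin with. This paper is about how much density such a result needs.

**The Semi-Random Model and Its Density Assumption.** In an HSBM, the vertices are the leaves of a hidden tree, and two vertices are more likely to be adjacent when their lowest common ancestor is deeper. An adversary sees the random graph and deletes edges. The algorithm is compared with the expected cost $B$ of the hidden tree before the deletions. Theorem 2.6 of [5] achieves cost $O(B)$ when $p_{\min}=\Omega(\log n/n^{2/3})$.

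It is not obvious that any density assumption is needed. The adversary can carve a hard instance out of a dense cluster, but $B$ still pays for all the deleted edges, which makes the algorithm's task easier. The adversary can instead hide a subdivision of a hard instance in a random graph of bounded degree. In general this needs paths of logarithmic length, and so it wastes all but a vanishing fraction of the edges.

**Hardness Results.** We construct an explicit HSBM with $p_{\min}=d/n$ that avoids both obstacles. Its bottom-level clusters are cliques, which are too small to affect $B$ but can serve as switches. With high probability, the random graph contains a constant-length subdivision of *every* graph of suitable size and degree that has a balanced many-way partition with few crossing edges (cf. Lemma 2.4). This statement is unconditional. Under the SSE hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, it rules out an approximation factor of $c/\sqrt d$ for an absolute constant $c>0$ (cf. Theorem 2.3).

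**Algorithmic Results.** One might expect the true threshold to be higher than $1/n$. The balanced cut algorithm used in [5] needs average degree at least $\sqrt{\log n}(\log\log n)^2$ across the planted cut [6], because it ends with a call to a worst-case approximation algorithm. We give an algorithm that makes no such call (cf. Theorem 3.1). On top-heavy models with a bounded number of edge probabilities, a class that includes the hard models, it achieves a constant factor at $p_{\min}=\Omega(1/n)$. Under the two complexity assumptions, the threshold for this class is therefore $\Theta(1/n)$ (cf. Corollary 3.2).

**Related Work.** The HSBM studied here comes from [3, 5]. Cohen-Addad, d'Orsi and Mousavifar [7] obtained the guarantee of [5] in almost linear time, under the same condition $p_{\min}=\Omega(\log n/n^{2/3})$. They also asked what density is necessary for the related semi-random balanced cut problem. We know of no earlier lower bound on the density in the semi-random HSBM. Manghiuc and Sun [8] give constant-factor approximations for graphs whose clusters are expanders, a property that edge deletions can destroy.

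Our reduction starts from a theorem of Raghavendra, Steurer and Tulsiani [9], as does the worst-case hardness proof of Charikar and Chatziafratis [2]. The embedding routes each path through an intermediate cluster, an idea due to Valiant and Brebner [10].

The algorithm follows the plan of Makarychev, Makarychev and Vijayaraghavan [6], which builds on [11]: solve an SDP, remove crowded regions, delete long edges, and repeat. Lemma B.1 is a version of their geometric expansion property with a smaller additive error. The flow in Lemma B.2 is the standard certificate that a set cannot be improved by shrinking it (see, *e.g.,* [12]). Polynomial slack in the size of a set has been used to find sparse cuts by spectral methods [13, 14], at a square-root loss in expansion.

**Preliminaries.** We write $\partial S$ for the set of edges with exactly one end in $S$, and $e(S,S')$ for the number of edges between disjoint sets $S$ and $S'$. The *volume* of $S$ is the sum of its degrees. A *cluster tree* is a rooted binary tree whose leaves are the vertices.

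**Definition 1.1** (Semi-Random HSBM [5])**.** *A model consists of a cluster tree $T^*$ on a set $V$ of $n$ vertices, and a weight in $(0,1]$ for each internal node. The weights do not decrease from the root to the leaves. Let $p_{uv}$ be the weight of the lowest common ancestor of $u$ and $v$, and let $s_{uv}$ be the number of leaves below that ancestor. The random graph $R$ contains each edge $uv$ independently with probability $p_{uv}$. An adversary who knows the model and $R$ chooses a spanning subgraph $G$ of $R$. The algorithm receives only $G$, with its vertices named in a uniformly random order.*

**Objective Function.** In a cluster tree $T$, each edge pays the number of leaves below the lowest common ancestor of its ends. The total is $\mathrm{cost}_T(G)$. Every cluster tree of a clique on $x\ge2$ vertices has the same cost [1], namely
$$\frac{x^3-x}{3}\ \ge\ \frac{x^3}{4}.\tag{1}$$
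The benchmark is
$$B=\mathbb E[\mathrm{cost}_{T^*}(R)]=\sum_{\{u,v\}}p_{uv}s_{uv}\ \ge\ p_{\min}n^3/4 .$$
An *$r$-approximation* for a class of models outputs a tree with $\mathrm{cost}_T(G)\le rB$ with probability at least $1/2$, for every sufficiently large model in the class and every adversary.

The benchmark $B$ is the one described in the text of [5] and used in [7]. Our lower bound also holds if it is replaced by the optimal cost of $R$ or of $G$. Both optima are at most $\mathrm{cost}_{T^*}(R)$, which is $O(B)$ with any desired constant probability by Markov's inequality.

For $\delta\in(0,1]$, define
$$B_\delta=\sum_{\{u,v\}}p_{uv}s_{uv}\,(n/s_{uv})^{\delta}.$$
This quantity is at least $B$ and increases with $\delta$. A class of models is *top-heavy* if $B_\delta=O(B)$ for some fixed $\delta>0$. For example, summing over dyadic values of $s_{uv}$ shows that this holds if $p_{uv}=O\big(p_{\min}(n/s_{uv})^{a}\big)$ for a fixed $a<2$.

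## 2 A Hard Hierarchical Stochastic Block Model

Throughout this section $d\in(0,1/2)$ is a rational constant and $b\to\infty$. We use a small absolute constant $\theta$, fixed in Appendix A, and take $b$ to be a multiple of the integer $4/\theta$.

**Definition 2.1** (The Model $\mathcal M(d,b)$)**.** *Let $k=\lceil d^{-2}\rceil$ and $n=kb^5$.*

*1) The vertices are partitioned into level-0 clusters, called cells, of size $b^2$.*

*2) For $j=1,2,3$, the level-$(j-1)$ clusters are grouped, $b$ at a time, into level-$j$ clusters of size $b^{j+2}$. The set $V$ is the only level-4 cluster, and it has $k$ children.*

*3) A pair whose smallest common cluster has level $j$ has edge probability $q_j$, where*
$$q_0=1,\qquad q_1=b^{-3},\qquad q_2=b^{-4},\qquad q_3=b^{-5},\qquad q_4=d/n.$$
*The tree $T^*$ is any binary refinement of this hierarchy.*

If probabilities must be less than 1, we may take $q_0=1-n^{-3}$. This changes the law of $R$ by at most $1/n$ in total variation.

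A vertex has expected degree at most $b^2$ at level 0, at most 1 at each of levels 1 to 3, and at most $d$ at level 4. Hence
$$B_{1/4}\le \frac n2\, n^{1/4}\big(b^{7/2}+b^{9/4}+b^3+b^{15/4}+dn^{3/4}\big)\le \frac{n^2}{2}\big(d+d^{3/2}+o(1)\big).$$
For large $b$ this gives
$$dn^2/4\ \le\ B\ \le\ B_{1/4}\ \le\ dn^2.\tag{2}$$
In particular, these models are top-heavy.

We reduce from the following problem. View a weighted graph $H_0$ as a symmetric distribution on pairs $(x,y)$ of vertices, with marginal $\mu$. Write $\mathrm{out}(S)=\mathbb P[x\in S,\ y\notin S]$.

**Theorem 2.2** ([9], Theorem 3.5; see also Remark 3.4 and Corollary 3.6 there)**.** *There is a constant $c_0>0$ such that, for every sufficiently small $\varepsilon>0$ and every integer $k\ge2$, the SSE hypothesis implies that it is NP-hard to distinguish the following cases.*

*Yes: the vertices of $H_0$ can be partitioned into $S_1,\dots,S_k$ with $\mu(S_i)=1/k$ and $\mathrm{out}(S_i)\le2\varepsilon/k$ for all $i$.*

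*No: every $S$ with $1/8\le\mu(S)\le7/8$ has $\mathrm{out}(S)\ge c_0\sqrt\varepsilon$.*

Our main theorem is the following.

**Theorem 2.3.** *Assume the SSE hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There is an absolute constant $c>0$ such that, for every sufficiently small rational constant $d>0$, there is no randomized polynomial-time $(c/\sqrt d)$-approximation for the models $\mathcal M(d,b)$.*

*Consequently, if $g(n)\to0$, then there is no randomized polynomial-time $O(1)$-approximation for semi-random HSBMs with $p_{\min}\ge g(n)/n$.*

The proof rests on two lemmas, proved in Appendix A. For a multigraph $H$, let $H^{\mathrm{sub}}$ be the simple graph obtained by replacing each edge by a path of length 163. A loop becomes a cycle. Call $H$ *admissible* if:

1. all its degrees lie between 1 and $b$, and
2. its vertices can be partitioned into $k$ parts, each with volume at most $\theta b^5$ and with at most $\theta d b^5$ edges leaving it.

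**Lemma 2.4.** *With probability $1-o(1)$, the random graph $R$ of $\mathcal M(d,b)$ contains a copy of $H^{\mathrm{sub}}$ for every admissible $H$ simultaneously.*

An admissible graph can have $\Omega(n)$ edges, with a constant that does not depend on $d$. This is what allows a gap between $dn^2$ and $\sqrt d\,n^2$.

**Lemma 2.5.** *There is an absolute constant $c_1>0$ with the following property for all sufficiently small $d$. Let $H_0$ be an instance of Theorem 2.2 with $\varepsilon=d/2$ and $k=\lceil d^{-2}\rceil$, and let $b\ge|V(H_0)|^2$. In polynomial time one can sample a multigraph $H$ with $\theta n/4$ edges and no isolated vertices such that, with probability $1-o(1)$:*

*1) in the Yes case, $H$ is admissible;*

*2) in the No case, every cluster tree of every graph containing $H^{\mathrm{sub}}$ has cost at least $c_1\sqrt d\,n^2$.*

*Proof of Theorem 2.3.* Let $c=c_1/2$, and suppose that a $(c/\sqrt d)$-approximation exists. Given $H_0$, take the least permitted $b\ge|V(H_0)|^2$ and sample $H$ by Lemma 2.5. The graph $H^{\mathrm{sub}}$ has at most $164\cdot\theta n/4\le n$ vertices. Add isolated vertices to obtain a graph $G_H$ on exactly $n$ vertices. Name its vertices in a random order, run the algorithm, and accept if the resulting tree costs less than $c_1\sqrt d\,n^2$.

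In the No case, we accept with probability $o(1)$.

In the Yes case, fix an admissible outcome $H$. Consider the adversary that finds a copy of $H^{\mathrm{sub}}$ in $R$, if there is one, and deletes all other edges. By Lemma 2.4, the input it produces is within total variation distance $o(1)$ of a randomly named copy of $G_H$. So with probability at least $1/2-o(1)$ the algorithm returns a tree of cost at most $(c/\sqrt d)B$. By (2), this is at most $c\sqrt d\,n^2$, and we accept.

Repeating the test solves the problem of Theorem 2.2 in randomized polynomial time with bounded error, which contradicts the assumptions.

For the last statement, suppose that an $r$-approximation exists for some constant $r$, and fix a small $d$ with $c/\sqrt d>r$. For large $b$, the model $\mathcal M(d,b)$ satisfies $p_{\min}\ge g(n)/n$, so the first statement applies. ∎

## 3 A Matching Algorithm for Top-Heavy Models using SDP Relaxations

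The next theorem holds for every HSBM. It yields a constant factor when the model is top-heavy and its additive term is $O(B)$. The proof is in Appendix B.

**Theorem 3.1.** *For every fixed $\delta\in(0,1]$ there is a deterministic polynomial-time algorithm with the following guarantee. Consider an HSBM on $n\ge16$ vertices with at most $L$ distinct edge probabilities, and let $\ell=\min\{L,\log\log n\}$. With probability at least $1-1/n$ over $R$, on every spanning subgraph $G$ of $R$ the algorithm outputs a tree with*
$$\mathrm{cost}_T(G)=O_\delta\big(B_\delta+\ell n^2\big).$$
*The algorithm is given no information about the model.*

The algorithm looks for a partition into $K$ small parts by solving an SDP. If some vector of the solution has many others near it, we can cut off a piece of the graph at a constant-factor loss. Otherwise, deleting the long edges removes nearly all edges that cross the hidden partition at a polynomially finer scale, and we continue at that scale. There are only $O(\log\log n)$ such scales, and those at which the hidden partition does not change can be skipped.

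**Corollary 3.2.** *Fix $\delta\in(0,1/4]$, $\Lambda\ge4$ and $L\ge5$. Consider the semi-random HSBMs that have at most $L$ distinct edge probabilities and satisfy $B_\delta\le\Lambda B$ and $p_{\min}\ge g(n)/n$.*

*1) If $g(n)=\Omega(1)$, there is a polynomial-time $O(1)$-approximation.*

*2) If $g(n)=o(1)$, there is none, assuming the SSE hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$.*

*Without the bound on the number of edge probabilities, item 1 holds for $g(n)=\Omega(\log\log n)$.*

*Proof.* Since $B\ge g(n)n^2/4$, Theorem 3.1 gives the ratio $O_\delta(\Lambda+\ell/g(n))$. If $g(n)=o(1)$, then by (2) the class contains $\mathcal M(d,b)$ for every fixed $d$ and all large $b$, and Theorem 2.3 applies. ∎

**Conclusion.** Under the stated complexity assumptions, the density condition of [5] cannot be removed or weakened to $o(1/n)$. For top-heavy models with a bounded number of edge probabilities, $1/n$ is the right order. Two questions remain open here. For models that are not top-heavy, the lower bound applies but we prove no matching algorithm. For the models $\mathcal M(d,b)$, the best ratio lies between $\Omega(1/\sqrt d)$ and $O(1/d)$.

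## References

[1] S. Dasgupta. A cost function for similarity-based hierarchical clustering. In *STOC*, 2016.

[2] M. Charikar and V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. In *SODA*, 2017.

[3] V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, and C. Mathieu. Hierarchical clustering: Objective functions and algorithms. *Journal of the ACM*, 66(4), 2019.

[4] A. Roy and S. Pokutta. Hierarchical clustering via spreading metrics. In *NIPS*, 2016.

[5] V. Cohen-Addad, V. Kanade, and F. Mallmann-Trenn. Hierarchical clustering beyond the worst-case. In *NIPS*, 2017.

[6] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Approximation algorithms for semi-random partitioning problems. In *STOC*, 2012.

[7] V. Cohen-Addad, T. d'Orsi, and A. Mousavifar. A near-linear time approximation algorithm for beyond-worst-case graph clustering. arXiv:2406.04857, 2024.

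[8] B.-A. Manghiuc and H. Sun. Hierarchical clustering: $O(1)$-approximation for well-clustered graphs. In *NeurIPS*, 2021.

[9] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *CCC*, 2012. Statement numbers refer to arXiv:1011.2586.

[10] L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In *STOC*, 1981.

[11] A. Kolla, K. Makarychev, and Y. Makarychev. How to play unique games against a semi-random adversary. In *FOCS*, 2011.

[12] K. Lang and S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. In *IPCO*, 2004.

[13] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

[14] T. C. Kwok and L. C. Lau. Finding small sparse cuts locally by random walk. arXiv:1204.4666, 2012.

## A The Reduction (Continuation of Section 2)

### A.1 Routing in the Random Graph

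Set $\theta_0=1/2$ and $\theta_j=\theta_{j-1}^2/1000$ for $j=1,\dots,4$, and let $\theta=\theta_4/2$. Before drawing $R$, fix nested sets $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_4$ such that $Q_j$ contains exactly a $\theta_j$ fraction of every cell.

For $j\ge1$, a level-$j$ cluster has $h_j$ children, each of size $t_j=b^{j+1}$. Here $h_j=b$ for $j\le3$ and $h_4=k$. We can write $q_j=d_j/(h_jt_j)$, where $d_j=1$ for $j\le3$ and $d_4=d$. Put
$$\kappa_j=\lceil4\theta_jd_jt_j/h_j\rceil.$$
For large $b$ we have $t_j/h_j\ge b$, and so $\kappa_j\le5\theta_jd_jt_j/h_j$. The *ports* of a child of a level-$j$ cluster are its vertices in $Q_{j-1}\setminus Q_j$.

**Claim A.1.** *With probability $1-o(1)$, every cluster of every level $j\ge1$ contains a matching of $R$ that has exactly $2\kappa_j$ edges between the ports of each two of its children.*

*Proof.* Fix a cluster and let $x=\theta_{j-1}t_j/4$. Each child has at least $2x$ ports. The matching uses at most $2\kappa_jh_j\le10\theta_jt_j\le x$ of them, so at least $x$ ports of each child are unused at all times.

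Process the unordered pairs of children one at a time. For a pair $C,C'$, go through $x$ unused ports of $C$. For each one, reveal its edges to the currently unused ports of $C'$, and add one such edge to the matching if there is any. Stop after $2\kappa_j$ successes.

No potential edge is examined twice, and $q_jx\le1$. So each trial succeeds with conditional probability at least $1-(1-q_j)^x\ge q_jx/2$. Moreover,
$$x\cdot\frac{q_jx}{2}=\frac{\theta_{j-1}^2d_jt_j}{32h_j}\ge6\kappa_j .$$
By the Chernoff bound, the pair fails with probability $e^{-\Omega(\kappa_j)}=e^{-\Omega_d(b)}$. A union bound over the at most $n^2$ pairs of sibling clusters finishes the proof. ∎

Fix these matchings, and call their edges *links*. For children $C$ and $C'$, give half of the $2\kappa_j$ links between them the type $(C,C')$, and the other half the type $(C',C)$. Let $\lambda_0=1$ and $\lambda_j=3\lambda_{j-1}+2$, so that $\lambda_4=161$.

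**Claim A.2.** *Consider a family of disjoint pairs of vertices of $Q_j$ inside one level-$j$ cluster. If $j\ge1$, call a pair crossing if its vertices lie in different children, and assume that each child meets at most $\theta_jd_jt_j$ crossing pairs. Then the pairs can be joined by vertex-disjoint paths of $R$, of length at most $\lambda_j$, that stay inside the cluster and inside $Q_0$.*

For $1\le j\le3$ the assumption holds automatically, since a child has only $\theta_jt_j$ vertices in $Q_j$.

*Proof.* We use induction on $j$. A cell is a clique, which settles $j=0$.

For $j\ge1$, process the crossing pairs one at a time. For a pair $v\in C$, $v'\in C'$, choose a third child $C''$ together with an unused link of type $(C,C'')$ and an unused link of type $(C',C'')$.

This choice is always possible. Links whose type begins with $C$ are used only by crossing pairs that meet $C$, one for each pair. So at most $\theta_jd_jt_j/\kappa_j\le h_j/4$ of these types are ever exhausted. The same holds for $C'$. At most $h_j/2+2$ children are therefore excluded, and this is less than $h_j$ because $h_j\ge5$.

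Write the two links as $xz$ and $x'z'$, with $z,z'\in C''$. Replace the pair $\{v,v'\}$ by the three pairs $\{v,x\}$, $\{z,z'\}$ and $\{x',v'\}$.

At the end, every pair lies in $Q_{j-1}$ and inside one child. The pairs are disjoint, because the links form a matching that avoids $Q_j$. Apply the induction hypothesis in each child, and join the resulting paths with the chosen links. The joined paths are vertex-disjoint and have length at most $3\lambda_{j-1}+2$. ∎

*Proof of Lemma 2.4.* Assume the event of Claim A.1, and let $H$ be admissible. Assign its $k$ parts to the $k$ level-3 clusters. Distribute the vertices of each part among the $b^3$ cells of its cluster, always choosing the cell whose assigned vertices have the smallest total degree. Each cell receives total degree at most $\theta b^2+b\le\theta_4b^2$.

Represent each vertex of $H$ by its own vertex outside $Q_0$ in the assigned cell. Give each end of each edge of $H$ its own vertex of $Q_4$ in the cell of that end. The edges of $H$ now define disjoint pairs in $Q_4$, and each level-3 cluster meets at most $\theta db^5\le\theta_4d_4t_4$ crossing pairs. By Claim A.2, the pairs are joined by disjoint paths in $Q_0$ of length at most 161.

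Since cells are cliques, we can extend each path by one edge at each end, to reach the representatives of the ends of the corresponding edge of $H$. We then lengthen the path to exactly 163 by inserting, at one end, at most 160 unused vertices of that cell from outside $Q_0$. In total, a cell supplies at most $161\theta_4b^2\le b^2/2$ vertices outside $Q_0$, so there are enough. The result is a copy of $H^{\mathrm{sub}}$. ∎

### A.2 Sampling the Instance

*Proof of Lemma 2.5.* Let $m=\theta n/4$. On the vertex set $V(H_0)\times[b^4]$, draw $m$ independent edges $\{(x,i),(y,i')\}$, where $(x,y)$ is drawn from $H_0$ and $i,i'$ are independent and uniform. Discard the isolated vertices to obtain $H$.

*The Yes case.* Every vertex of $H_0$ has $\mu(x)\le1/k$, so each vertex of $H$ has expected degree at most $2m/(kb^4)=\theta b/2$. The part $S_i\times[b^4]$ has expected volume $2m/k=\theta b^5/2$. The expected number of edges leaving it is
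$$2m\cdot\mathrm{out}(S_i)\le4\varepsilon m/k=\theta db^5/2.$$
By Chernoff bounds and a union bound, $H$ is admissible with probability $1-o(1)$.

*The No case.* Let $\gamma=c_0\sqrt\varepsilon$, and take $d$ small enough that $\gamma\le1/20$. For $S\subseteq V(H_0)\times[b^4]$, let $f(x)$ be the fraction of the copies of $x$ that lie in $S$. A sampled edge is cut by $S$ with probability $\mathbb E[\psi(x,y)]$, where
$$\psi(x,y)=f(x)(1-f(y))+(1-f(x))f(y).$$
We claim that this probability is at least $\gamma$ whenever $\mathbb E_\mu f\in[1/5,4/5]$.

We have $\psi(x,y)\ge\min\{f(x),1-f(x)\}$, so the claim holds if $\mathbb E_\mu\min\{f,1-f\}\ge1/20$. Otherwise the set $S'=\{x:f(x)\ge1/2\}$ has measure within $1/20$ of $\mathbb E_\mu f$, so $\mu(S')\in[1/8,7/8]$. If $S'$ separates $x$ from $y$, then $\psi(x,y)\ge1/2$. Hence $\mathbb E\psi\ge\mathrm{out}(S')\ge\gamma$, which proves the claim.

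There are at most $2^{b^{4.5}}=2^{o(m)}$ sets $S$. By Hoeffding's inequality, with probability $1-o(1)$, both $|\partial S|/m$ and the volume of $S$ divided by $2m$ are within $\gamma/2$ of their expectations for every $S$. On this event,
$$|\partial_HS|\ge\gamma m/2\quad\text{for every $S$ whose volume lies in }[m/2,\,3m/2].\tag{3}$$

Now take any cluster tree of a graph containing $H^{\mathrm{sub}}$. Mark one interior vertex on each of the $m$ paths. Descend from the root, always into the child with more marked leaves, until at most $2m/3$ marked leaves remain. The resulting cluster $X$ has between $m/3$ and $2m/3$ marked vertices.

We claim that $|\partial X|\ge\gamma m/2$. This is clear if $X$ cuts at least $m/12$ of the paths. Otherwise at least $m/4$ paths lie wholly inside $X$, and at least $m/4$ lie wholly outside it. Then (3) applies to $S=X\cap V(H)$, and each edge of $\partial_HS$ gives a different edge of $\partial X$.

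Each edge of $\partial X$ pays at least $|X|\ge m/3$. The cost is therefore at least $\gamma m^2/6=c_1\sqrt d\,n^2$, where $c_1=c_0\theta^2/(96\sqrt2)$. ∎

## B The Algorithm (Continuation of Section 3)

This section proves Theorem 3.1. Since $B_\delta$ increases with $\delta$, we may assume that $\delta$ is rational. Set
$$\alpha=2-\frac\delta2,\qquad\sigma=2-\frac\delta8,\qquad\beta=1+\frac\delta{16},\qquad\eta=\frac\delta{32}.$$
Then $\alpha\beta\le2-3\delta/8$ and $\sigma(1-\eta)\ge2-3\delta/16$. Hence
$$\alpha\beta-\sigma(1-\eta)\le-\delta/8.\tag{4}$$

### B.1 Geometric Expansion at Constant Degree

Given vectors $y_u$, call a pair $uv$ *short* if $\|y_u-y_v\|^2\le1/10$. Say that $v$ is *near* $u$ if $\langle y_u,y_v\rangle\ge1/4$, where $v=u$ is allowed.

**Lemma B.1.** *Let $A=112/\eta$. With probability at least $1-1/n$, the following holds for all $\pi>0$, all integers $N\le n$ and all reals $m\in[1,N]$. Let $X\subseteq V$ have size at most $N$, and let $(y_u)_{u\in X}$ be vectors with $\|y_u\|^2\ge1/2$ such that each vertex has at most $m$ vertices near it. Then the number of short edges $uv$ of $R[X]$ with $p_{uv}<\pi$ is at most*
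$$AN\big(1+\pi m(16n/m)^\eta\big).$$

*Proof.* The bound increases with $m$ and with $\pi$. It therefore suffices to treat integer $m$, and to count edges with $p_{uv}\le\pi$, where $\pi$ is one of the fewer than $n$ probabilities of the model. Fix such a triple $(N,m,\pi)$. Let $\zeta=16n/m\ge16$ and $t=\lceil72\ln\zeta\rceil\le73\ln\zeta$.

A *code* is a set $X$ of at most $N$ vertices together with a map $X\to\{0,1\}^t$. A pair *collides* if its two images have Hamming distance at most $t/4$. A code is *sparse* if at most $2Nm$ pairs collide. The number of codes is at most $(en/N)^N2^{tN}\le\zeta^{52N}$.

Let $z=(56/\eta)(1+\pi m\zeta^\eta)$. For a fixed sparse code, the number of colliding edges of $R$ with $p_{uv}\le\pi$ is a sum of independent indicators with mean at most $2\pi Nm$. The probability that it is at least $zN$ is at most
$$(2e\pi m/z)^{zN}\le\zeta^{-\eta zN}\le\zeta^{-56N}.$$
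A union bound over the codes gives $\zeta^{-4N}\le(16n/N)^{-4N}\le(16n)^{-4}$. There are at most $n^3$ triples. So with probability at least $1-1/n$, for every triple, every sparse code has fewer than $zN$ such edges. Assume this event.

Given the vectors, form a code from the signs of $t$ independent Gaussian projections. A bit separates two vectors with probability equal to their angle divided by $180^\circ$.

If $v$ is not near $u$, the cosine of their angle is less than $1/2$. Each bit then separates them with probability at least $1/3$. By Hoeffding's inequality, they collide with probability at most $e^{-t/72}\le1/\zeta$. The expected number of colliding pairs is thus at most $Nm/2+N^2/(2\zeta)\le Nm$, so the code is sparse with probability at least $1/2$.

If $uv$ is short and has angle $\omega$, then
$$1-\cos\omega\le\frac{\|y_u-y_v\|^2}{2\|y_u\|\|y_v\|}\le\frac1{10},$$
so $\omega<30^\circ$. Each bit separates the pair with probability at most $1/6$, and the pair fails to collide with probability at most $e^{-t/72}\le1/16$. By Markov's inequality, with probability at least $7/8$, at least half of the edges to be counted collide.

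Some code has both properties. So there are at most $2zN$ edges to be counted. ∎

### B.2 The Relaxation

Let $F$ be a graph on a vertex set $X$, and let $\phi\ge1$. Call a function $f:X\to[0,1]$ *drained* if there are numbers $g(u,v)=-g(v,u)$ on the edges of $F$, with $|g(u,v)|\le\min\{f_u,f_v\}$, such that
$$\sum_{v:\,uv\in E(F)}\big((f_u-f_v)_+-g(u,v)\big)\le\phi f_u\qquad\text{for all }u\in X.\tag{5}$$
For the indicator function of a set, this says that one unit from each boundary edge can be routed inside the set so that no vertex absorbs more than $\phi$. The conditions are convex in $(f,g)$.

**Lemma B.2.** *1) Every $P\subseteq X$ has a subset $S$ such that $\mathbf 1_S$ is drained and $|\partial S|+\phi|P\setminus S|\le|\partial P|$.*

*2) If $f$ is drained, then $\displaystyle\sum_{uv\in E(F)}|f_u^\sigma-f_v^\sigma|\le\frac{16\phi}{\delta}\sum_uf_u^\sigma$.*

*Proof.* 1) Choose $S\subseteq P$ to minimise $|\partial S|+\phi|P\setminus S|$. Comparing $S$ with $P$ gives the stated inequality. Comparing $S$ with $S\setminus Y$ gives
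$$e(Y,X\setminus S)\le e(Y,S\setminus Y)+\phi|Y|\qquad\text{for all }Y\subseteq S.$$
Consider the network on $S$ in which each $u$ has supply $e(\{u\},X\setminus S)$, each edge has capacity 1, and each vertex can absorb $\phi$. The displayed inequalities are its cut conditions. By the max-flow min-cut theorem, all the supply can be routed. Take $g$ to be this flow, extended by zero outside $S$.

2) Let $q=\sigma-1\in(0,1)$. Multiply (5) by $f_u^q$ and sum over $u$. An edge whose ends have values $x\ge y$ contributes at least
$$(x-y)x^q-y(x^q-y^q)$$
to the left-hand side. By concavity, $y(x^q-y^q)\le qy^q(x-y)\le qx^q(x-y)$. By convexity, $x^\sigma-y^\sigma\le\sigma x^q(x-y)$. So the edge contributes at least
$$\frac{1-q}{\sigma}(x^\sigma-y^\sigma)\ge\frac{\delta}{16}(x^\sigma-y^\sigma).$$
The right-hand side sums to $\phi\sum_uf_u^\sigma$. ∎

For an integer $s\ge1$, the program $\mathrm{SDP}(F,s)$ has a vector $y_u$ for each $u\in X$. Write $f^r_u=\langle y_r,y_u\rangle$. The program is
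$$\min\quad\Psi=\sum_{uv\in E(F)}\|y_u-y_v\|^2+\phi\sum_{u\in X}\big(1-\|y_u\|^2\big)$$
subject to
$$0\le\langle y_u,y_v\rangle\le\|y_u\|^2\le1\qquad\text{for all }u,v\in X,$$
$$\sum_uf^r_u\le s\ \text{ and }\ f^r\text{ is drained}\qquad\text{for all }r\in X.$$
Each $r$ has its own flow variables.

The feasible region is bounded. It contains a ball of inverse-polynomial radius around the point with Gram matrix $n^{-3}\mathbf 1\mathbf 1^{\top}+n^{-6}I$ and zero flows. So in polynomial time we can find a feasible Gram matrix whose value is within 1 of the optimum. This is what "solve" means below.

### B.3 Splitting a Set

Let $K_{j+1}=\lfloor K_j^\beta\rfloor$. Choose the integer $K_0=K_0(\delta)\ge128$ large enough that the sequence grows doubly exponentially and
$$\sum_{j\ge0}K_j^{-\delta/8}\le1/64.\tag{6}$$
For a set $U\subseteq V$ of size $N$, put $m_j=128NK_j^{-\sigma}\le N$. Let $J$ be the least index with $m_J<1$.

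We assume that $N$ is at least a large constant $N_0(\delta)$. Then $J\ge1$ and $J=O_\delta(\log\log N)$. Also $K_J\le(128N)^{\beta/\sigma}\le N$, because $\beta<\sigma$.

**Algorithm 1** SPLIT

1. **Input:** the graph $G[U]$. **Parameters:** a number $\phi\ge1$, and a set of rounds $\mathcal J\subseteq\{0,\dots,J\}$ containing $J$.
2. Set $F\leftarrow G[U]$ and $Z\leftarrow\emptyset$. For each $j\in\mathcal J$ in increasing order, perform Steps 3 to 5.
3. Solve $\mathrm{SDP}(F,\lfloor N/K_j\rfloor)$.
4. Look for a set $S=\{u:f^r_u>\tau\}$, over all $r$ and $\tau$, with $1\le|S|\le N/2$ and $|\partial_FS|\le(32\phi/\delta)|S|$. If there is one, make it a part, remove it from $F$, and return to Step 3.
5. Otherwise, choose $\tau\in[1/2,3/4]$ to minimise the number of edges of $F$ leaving $\{u:\|y_u\|^2<\tau\}$. Move this set from $F$ to $Z$. Delete from $F$ all edges that are not short.
6. **Output:** the parts found in Step 4, together with $Z$.

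**Lemma B.3.** *When Step 5 is reached in round $j$, every vertex of $F$ has fewer than $m_j$ vertices near it. In particular, $F$ is empty after round $J$, so the output is a partition of $U$.*

*Proof.* Fix $r$, and write $f=f^r$ and $K=K_j$. Let $h=\big(f^\sigma-(2/K)^\sigma\big)_+$. Since $\sum_uf_u\le N/K$, the support of $h$ has size at most $N/2$.

Suppose that $\sum_uf_u^\sigma\ge2N(2/K)^\sigma$. Then $\sum_uh_u\ge\frac12\sum_uf_u^\sigma>0$, and Lemma B.2 gives
$$\int_0^\infty|\partial\{h>t\}|\,dt=\sum_{uv\in E(F)}|h_u-h_v|\le\frac{32\phi}\delta\sum_uh_u=\frac{32\phi}{\delta}\int_0^\infty|\{h>t\}|\,dt.$$
Some nonempty level set of $h$ would then have passed the test in Step 4.

Hence $\sum_uf_u^\sigma<2N(2/K)^\sigma$. It follows that fewer than $2\cdot8^\sigma NK^{-\sigma}\le m_j$ vertices have $f_u\ge1/4$.

In round $J$ we have $m_J<1$, so no vertex is near itself. Every vertex therefore has $\|y_u\|^2<1/4$ and is moved to $Z$. ∎

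For the analysis, define
$$D_U=N^{\delta-2}\sum_{\{u,v\}\subseteq U}p_{uv}s_{uv}^{1-\delta},\qquad D'_U=D_U\,(n/N)^\eta.$$
Note that $D_U\le n$ and $D'_U\le n^2$.

**Lemma B.4.** *Assume the event of Lemma B.1. For every spanning subgraph $G$ of $R$ and every $U$ of size $N\ge N_0$, there are a set $\mathcal J$ and a power of two $\phi=O_\delta(\ell+D'_U)$ for which SPLIT outputs parts of size at most $N/2$ and cuts at most $34\phi N/\delta$ edges.*

*Proof.* Let $\pi_j=D_UK_j^\alpha/N$. Since weights do not decrease down the hidden tree, the relation "$u=v$ or $p_{uv}\ge\pi_j$" is an equivalence relation on $U$. Let $\mathcal P_j$ be the corresponding partition. The pairs that cross it are exactly those with $p_{uv}<\pi_j$. Take
$$\mathcal J=\{j<J:\mathcal P_{j+1}\ne\mathcal P_j\}\cup\{J\}.$$
If $\mathcal P_{j+1}\ne\mathcal P_j$, then some edge probability lies in $[\pi_j,\pi_{j+1})$. Hence $|\mathcal J|\le\min\{L,J\}+1=O_\delta(\ell)$.

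*Few vertices lie in large classes.* Call a class of $\mathcal P_j$ *large* if its size $x$ exceeds $N/K_j$. Since $K_j\le N$, a large class has $x\ge2$. Restrict $T^*$ to the class. This can only decrease each $s_{uv}$, and the decreased values are at most $x$. So (1) gives $\sum s_{uv}^{1-\delta}\ge x^{3-\delta}/4$, where the sum is over the pairs in the class. All these pairs have $p_{uv}\ge\pi_j$. Summing over the large classes gives
$$D_UN^{2-\delta}\ge\frac{\pi_j}4\Big(\frac N{K_j}\Big)^{2-\delta}\sum_{\text{large}}x .$$
The large classes therefore contain at most $4NK_j^{-\delta/2}$ vertices in total.

*Few edges cross the hidden partition.* For $j\in\mathcal J$, let $w_j$ be the number of edges of $F$ that cross $\mathcal P_j$ at the start of round $j$.

If $j$ is the first round, then $\mathcal P_j=\mathcal P_0$. Apply Lemma B.1 with $X=U$, $m=N$, and all vectors equal to one unit vector. This gives
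$$w_j\le AN\big(1+16^\eta K_0^\alpha D'_U\big).$$

If round $j'$ directly follows round $j$, then $\mathcal P_{j'}=\mathcal P_{j+1}$ and $1\le m_j\le N$. At the end of round $j$, all remaining edges are short and all remaining vectors have squared norm at least $1/2$. By Lemma B.3, we may apply Lemma B.1 with $m=m_j$ and $\pi=\pi_{j+1}$. Using (4), we obtain
$$w_{j'}\le AN\big(1+\pi_{j+1}m_j(16n/m_j)^\eta\big)\le AN\big(1+128D'_UK_j^{-\delta/8}\big).$$

These bounds hold whatever the value of $\phi$. By (6), there is a constant $C=C(\delta)\ge1$ such that
$$\sum_{j\in\mathcal J}(w_j+1)\le CN(\ell+D'_U).$$
Let $\phi$ be the least power of two that is at least $32C(\ell+D'_U)$.

*The SDP values are small.* Let $\Psi_j$ be the value of the solution used in Step 5 of round $j$. We construct a feasible solution to compare it with.

Intersect each class of $\mathcal P_j$ that is not large with the current vertex set, and shrink it using item 1 of Lemma B.2. Give all vertices of each resulting set the same unit vector, with orthogonal vectors for different sets. Give all other vertices the zero vector.

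Each $f^r$ is then either zero or the drained indicator function of a set of size at most $N/K_j$, so this solution is feasible. The edge term of its objective is the sum of $|\partial S|$ over the shrunken sets. By Lemma B.2, the classes that are not large contribute at most $2w_j$ in total. The large classes contribute at most $4\phi NK_j^{-\delta/2}$. Allowing for the additive error of 1, and using (6),
$$\sum_{j\in\mathcal J}\Psi_j\le\sum_{j\in\mathcal J}\big(2w_j+1+4\phi NK_j^{-\delta/2}\big)\le\frac{\phi N}{16}+\frac{\phi N}{16}=\frac{\phi N}8.\tag{7}$$

*The output is balanced and cheap.* Each vertex moved to $Z$ in round $j$ contributes more than $\phi/4$ to $\Psi_j$. By (7), $|Z|\le N/2$. The other parts have size at most $N/2$ by construction.

An edge between two different output parts is either deleted for not being short, or lies on the boundary of a set at the moment that set is removed from $F$. We count these edges.

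- Step 4 accounts for at most $32\phi N/\delta$ boundary edges in total.
- In Step 5, the constraints imply $\big|\|y_u\|^2-\|y_v\|^2\big|\le\|y_u-y_v\|^2$. A uniformly random $\tau\in[1/2,3/4]$ would cut at most $4\Psi_j$ edges in expectation, so the chosen $\tau$ cuts at most that many.
- In Step 5, at most $10\Psi_j$ edges are not short.

By (7), the total is at most $32\phi N/\delta+14\phi N/8\le34\phi N/\delta$. ∎

*Proof of Theorem 3.1.* Start with $U=V$. If $|U|<N_0$, use an arbitrary tree on $U$.

Otherwise, run SPLIT for all $2^J=(\log n)^{O_\delta(1)}$ choices of $\mathcal J$, and for all powers of two $\phi\le128Cn^2$. Among the outputs whose parts all have size at most $|U|/2$, keep one that cuts the fewest edges. If there is no such output, use the partition into singletons. Recurse on the parts, and join their trees arbitrarily into a binary tree. Each run of SPLIT solves at most $|U|+J+1$ programs, so the total time is polynomial.

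Assume the event of Lemma B.1. An edge that is cut while splitting $U$ pays at most $|U|$. The sets smaller than $N_0$ contribute $O_\delta(n)$ in total. By Lemma B.4,
$$\mathrm{cost}_T(G)=O_\delta\Big(n+\ell\sum_U|U|^2+\sum_U|U|^2D'_U\Big),$$
where the sums are over the sets that are split.

The sizes of the sets containing a given vertex at least halve at each step. Hence $\sum_U|U|^2\le2n^2$, and
$$\sum_U|U|^2D'_U=n^\eta\sum_{\{u,v\}}p_{uv}s_{uv}^{1-\delta}\sum_{U\ni u,v}|U|^{\delta-\eta}=O_\delta\Big(n^\delta\sum_{\{u,v\}}p_{uv}s_{uv}^{1-\delta}\Big)=O_\delta(B_\delta).$$
The cost is therefore $O_\delta(B_\delta+\ell n^2)$. ∎
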